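# A Sharp Boundary for Labelling New Patients in High-dimensional Logistic Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the case probability are used to decide which patients in electronic health records can be labelled without chart review. We study how short such an interval can be for a new patient drawn from the covariate distribution, when coverage is required for every covariate vector and every $k$-sparse model of bounded norm. The covariates are Gaussian with an unknown, well-conditioned covariance. We take $p\ge n$, $k=p^{b+o(1)}$ with $0<b<1/2$, and $k\log p=O(\sqrt n)$. If the coverage tends to one, the half-length on the log-odds scale is asymptotically at least
$$r=\psi(b)\,\frac{(k-s)\log p}{\sqrt{nI}} .$$
Here $s\le(1-c)k$ is the true sparsity, $I$ is the mean Bernoulli variance, and $\psi$ is explicit and changes form at $b=1/6$. We construct a computationally expensive interval that attains $r$, up to any fixed factor above one, when the true nonzero coefficients are either few or well separated from zero. The constant $\psi(b)$ is the same for every covariance matrix. Under these conditions we obtain the exact asymptotic fraction of patients that can be labelled with vanishing error. When $\sqrt n\ll k\log p\ll n$, no rule does better than ignoring the data, even if the covariance is known.

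## 1 Introduction

Phenotyping from electronic health records starts from a small set of charts reviewed by clinicians and a much larger set of candidate predictors. A logistic model is fitted to the reviewed charts and then applied to the remaining patients. Guo, Rakshit, Herman and Chen (2021) proposed giving each patient a confidence interval for the case probability, and labelling the patient when the interval excludes $1/2$. Their LiVE interval allows an arbitrary covariate vector $x_*$. On real data, they assess it by the share of new patients that it labels correctly.

This paper asks how large that share can be. On the log-odds scale, the standard error of LiVE is at least of order $\|x_*\|_2/\sqrt n$. For a patient drawn from the study population this is $\sqrt{p/n}$, which does not vanish in high dimensions. We find the best possible length for such a patient, including its constant.

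### 1.1 Problem Formulation

We observe independent copies $(X_{i\cdot},y_i)$, $1\le i\le n$, from the model
$$\mathbb P(y_i=1\mid X_{i\cdot})=h(X_{i\cdot}^\top\beta),\qquad h(z)=\frac{e^z}{1+e^z},\qquad X_{i,1}=1,\quad X_{i,-1}\sim N(0,\Sigma).$$
For fixed positive constants $M,c_0,C_0$, the parameter $\theta=(\beta,\Sigma)$ lies in
$$\Theta(k)=\{(\beta,\Sigma):\ \|\beta\|_0\le k,\ \|\beta\|_2\le M,\ c_0\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le C_0\}.$$

An interval ${\rm CI}(x_*)$ is *honest at level $\alpha$* if
$$\mathbb P_\theta\big(x_*^\top\beta\in{\rm CI}(x_*)\big)\ge1-\alpha\qquad\text{for all }x_*\in\mathbb R^p\text{ and }\theta\in\Theta(k).$$
Applying $h$ gives an interval for the case probability $h(x_*^\top\beta)$. As in Guo et al. (2021), the guarantee is given to each patient. Coverage on average over patients is a weaker requirement, which we do not study.

A *labelling rule* returns "case", "control" or no label. It has *level $\alpha$* if, for all $x_*$ and $\theta\in\Theta(k)$, it returns "case" with probability at most $\alpha$ when $x_*^\top\beta\le0$, and "control" with probability at most $\alpha$ when $x_*^\top\beta\ge0$.

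Performance is measured under $\mathbb P_\theta^*$, the joint law of the data and an independent copy $x_*$ of $X_{1\cdot}$. The *yield* of a rule is the $\mathbb P^*_\theta$-probability that it returns the label matching the sign of $x_*^\top\beta$.

### 1.2 Our Results and Contribution

Let $p\ge n$ and $k=p^{b+o(1)}$ with $0<b<1/2$. Write $s=\|\beta\|_0$ and $I=\mathbf E\,h'(X_{1\cdot}^\top\beta)$, and define
$$r=\psi(b)\,\frac{(k-s)\log p}{\sqrt{nI}},\qquad
\psi(b)=\begin{cases}\dfrac{1-2b}{\sqrt2},&\tfrac16\le b<\tfrac12,\\[2mm]
\dfrac18\big(\sqrt{b+8}+\sqrt b\big)^{1/2}\big(\sqrt{b+8}-3\sqrt b\big)^{3/2},&0<b<\tfrac16 .\end{cases}\tag{1}$$
Suppose that $s/k$ stays away from $1$ and $\|\beta\|_2$ stays away from $M$. We make three contributions.

1. **A lower bound.** Let $k\log p=O(\sqrt n)$. An honest interval with $\alpha\to0$ must contain both points $x_*^\top\beta\pm(1-\gamma)r$ with probability tending to one, for each fixed $\gamma\in(0,1)$. This holds even if $\Sigma$ is known. When $k\log p=o(\sqrt n)$, it holds at any fixed level with probability at least $1-2\alpha-o(1)$.

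2. **A matching interval.** Let $k\log p=O(\sqrt n)$. We construct an interval that is honest with $\alpha\to0$ and does not use $\Sigma$. Its half-length is at most $(1+\gamma)r$, with probability tending to one, if either $s=p^{o(1)}$ or the nonzero slopes are much larger than $\sqrt{s\log p/n}$. Neither $\Sigma$ nor $\Sigma^{-1}$ needs to be sparse.

3. **The labelling boundary.** Under the conditions of item 2, and with nondegenerate log-odds, the best yield at vanishing level is asymptotically $\mathbb P^*_\theta(|x_*^\top\beta|>r)$. If instead $\sqrt n\ll k\log p\ll n$, every rule of level $\alpha$ has yield at most $\alpha+o(1)$.

In the setting of item 2, the LiVE length can therefore be reduced by the factor $p^{1/2-b+o(1)}$, and the best reduction is determined to first order. On the other hand, the LiVE sparsity condition $k\log p\sqrt{\log n}=o(\sqrt n)$ is within a factor $\sqrt{\log n}$ of the point at which labelling becomes impossible.

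Our interval involves a maximum over sparse supports. It shows what is statistically attainable, and we do not claim that it can be computed efficiently.

### 1.3 Comparison with Existing Literature

For linear regression, Cai and Guo (2017) found the minimax order of interval length for dense loadings whose nonzero entries have comparable size. Cai, Cai and Guo (2021) treated further loading classes. Rates for linear functionals of a sparse Gaussian mean are due to Collier, Comminges and Tsybakov (2017) and Xie and Huang (2025). Cai, Guo and Ma (2023) give optimal rates for single coefficients in binary regression.

The closest work is Xie and Huang (2026). For linear regression with $k\lesssim\sqrt n/\log p$, they determine adaptive separation rates for arbitrary loadings up to logarithmic factors. At a Gaussian loading their bounds give the order $k\log p/\sqrt n$, and the calibration of their prior suggests the first branch of (1). That order is thus not new for linear models, and it is attained by a plug-in interval and Hölder's inequality. Their bounds involve unspecified constants. We obtain the exact constant, including its second branch, in the logistic model and for every well-conditioned $\Sigma$. The constant is what determines the yield when $k\log p\asymp\sqrt n$.

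We borrow several ideas:

- The sparse detection boundary and tests based on exceedance counts come from Ingster (1997) and Donoho and Jin (2004). Regression versions appear in Ingster, Tsybakov and Verzelen (2010), Arias-Castro, Candès and Plan (2011), and Mukherjee, Pillai and Lin (2015).
- Shortening a confidence set after a preliminary test is as in Nickl and van de Geer (2013).
- Chi-square statistics on small connected subgraphs are used in graphlet screening (Jin, Zhang and Zhang, 2014).
- The proof of Lemma 1 combines Maurey's random sparsification with the idea of containers from combinatorics (Saxton and Thomason, 2015).

For pure detection, correlation does change the constant (Hall and Jin, 2010). It does not do so here, because the patient has the same covariance as the scores.

### 1.4 Notation

Put $L=\sqrt{2\log p}$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. Subscripts by index sets denote subvectors and submatrices. We write $\bar F_j(t)=\mathbb P(\chi^2_j>t^2)$ and ${\rm SKL}(P,Q)={\rm KL}(P\|Q)+{\rm KL}(Q\|P)$, and TV is the total variation distance.

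The tuning constant $\epsilon$ is fixed as $n\to\infty$. Constants $c$ and $C$ do not depend on $\epsilon$. Constants $C_\epsilon$, and the terms $O(\cdot)$ and $o(\cdot)$, may depend on it.

## 2 Methodology

Section 2.1 motivates the constant. Sections 2.2 and 2.3 define the scores and tests, and Section 2.4 gives the interval.

### 2.1 Challenges Underlying Inference for a New Patient

For $a\ge2b$, define
$$m(a)=\begin{cases}\sqrt{a/2-b},&2b\le a\le4b,\\ \sqrt a-\sqrt b,&a\ge4b.\end{cases}$$
The Ingster–Donoho–Jin boundary for detecting $p^b$ nonzero means among $p^a$ independent standard Gaussian variables is $m(a)L$.

Suppose for the moment that $\Sigma$ is the identity. About $p^a$ entries of $x_*$ exceed $\sqrt{1-a}\,L$. A competing model can place its $k-s$ spare coefficients among these entries, each of size $m(a)L/\sqrt{nI}$, without being detected. This suggests the formula
$$\psi(b)=2\max_{2b\le a\le1}\sqrt{1-a}\;m(a),\tag{2}$$
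which is shown in Appendix A.6 to agree with (1).

For general $\Sigma$, the difficulty is that the support of the competing model may depend on $x_*$. Its coefficients can then cancel in the marginal scores, either through a few strong correlations or through many weak ones. We handle the first possibility by testing small clusters, and prove that the second is negligible.

### 2.2 Projected Scores

Fix $\epsilon\in(0,1/4)$. Split the sample into batches of sizes $n_0$, $n_0$ and $n_1=n-2n_0$, where $n_0=\lceil\epsilon n\rceil$.

The first batch gives an initial estimator $\widehat\beta$ satisfying Condition (B) below, with constant $C_1$. Put
$$\rho=C_1\sqrt{(k+1)\log p/n_0},\qquad \widehat S=\{1\}\cup{\rm supp}(\widehat\beta),\qquad N=\widehat S^{\,c},\qquad \widehat k=k-\#\{j:|\widehat\beta_j|>\rho\}.$$

Within a batch, let $\mathsf P$ be the projection onto the span of the columns $X_{\cdot\widehat S}$. Let $\Gamma$ be the conditional covariance of $X_{i,N}$ given $X_{i,\widehat S}$, with $\widehat S$ held fixed. From the second batch, estimate it by
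$$\widehat\Gamma=X_{\cdot N}^\top({\rm Id}-\mathsf P)X_{\cdot N}\big/(n_0-|\widehat S|).$$
From the third batch, compute
$$e_i=y_i-h(X_{i\cdot}^\top\widehat\beta),\qquad w=({\rm Id}-\mathsf P)e,\qquad Z=X_{\cdot N}^\top w/\|w\|_2 .$$

### 2.3 Cluster Counts Stratified by the Patient

Set
$$g=\lceil\epsilon^{-2}\rceil,\qquad\kappa=\epsilon^2/g,\qquad\eta=\epsilon^4\kappa^{3/2}.$$
Join distinct $j,l\in N$ by an edge when $|\widehat\Gamma_{jl}|>\eta$. A *cluster* is a connected set $K$ of at most $g$ vertices. For a vector $v$, write $|v|_K=\|\widehat\Gamma_{KK}^{-1/2}v_K\|_2$. A cluster is *ordinary* if $|x_*|_K<L$.

Let $\mathcal U=\{0,\epsilon,2\epsilon,\dots\}\cap[0,1)$. The ordinary clusters are partitioned into the strata
$$\mathcal K_u=\{K:\ uL\le|x_*|_K<\min(u+\epsilon,1)L\},\qquad u\in\mathcal U.$$
For each stratum define
$$a_u=\max(1-u^2,2b)+\epsilon,\qquad m_u=m(a_u),\qquad \tau_u=\min(2m_u,\sqrt{a_u}),$$
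$$d_u=(2b-a_u/2)_+,\qquad d_u'=b-(\tau_u-m_u-\epsilon)_+^2 .$$
Substitution in the two branches of $m$ gives
$$0<m_u<\tau_u,\qquad a_u-\tau_u^2=2d_u,\qquad b-(\tau_u-m_u)^2=d_u,\qquad 0\le d_u<d'_u\le b.\tag{3}$$
We say that stratum $u$ *passes* if
$$|\mathcal K_u|\le p^{a_u}\quad\text{and}\quad \sum_{K\in\mathcal K_u}\Big[\mathbf 1\{|Z|_K>\tau_uL\}-\bar F_{|K|}(\tau_uL)\Big]\le p^{(d_u+d_u')/2}.\tag{4}$$

### 2.4 Confidence Interval and Labelling Rule

For $S\subset N$, consider the connected components of the subgraph induced on $S$. Let $\mathcal K(S)$ be the collection of components that are ordinary clusters, and let $S^\circ$ be their union. Define $z(S)\in\mathbb R^S$ to equal $\widehat\Gamma_{KK}^{-1}x_{*,K}$ on each $K\in\mathcal K(S)$, and zero on $S\setminus S^\circ$. Put
$$D(x_*)=\max_{|S|\le k}\big\|x_{*,S}-\widehat\Gamma_{SS}\,z(S)\big\|_2,\qquad \psi_\epsilon=2\max_{u\in\mathcal U}(u+\epsilon)(m_u+\epsilon).$$
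Since $m$ is continuous and $m(2b)=0$, equation (2) gives $\psi_\epsilon\to\psi(b)$ as $\epsilon\to0$.

If all strata pass, set
$$\widehat r_1=\frac{(\psi_\epsilon\widehat k+\epsilon k)\log p}{\|w\|_2}+\big(D(x_*)+\|x_{*,\widehat S}\|_2\big)\rho .\tag{5}$$
If some stratum fails, or some quantity above is undefined, set $\widehat r_1=\infty$. The interval is
$${\rm CI}(x_*)=\big[x_*^\top\widehat\beta-\widehat r,\ x_*^\top\widehat\beta+\widehat r\big],\qquad \widehat r=\min\big\{\widehat r_1,\ \sqrt{2k}\,\|x_*\|_\infty\,\rho\big\}.\tag{6}$$
The associated rule returns "case" if the interval lies in $(0,\infty)$, and "control" if it lies in $(-\infty,0)$.

## 3 Theoretical Justification

### 3.1 Model Conditions and Initial Estimators

The first two conditions concern the dimensions.

- **(A1)** $p\ge n$ and $\log k/\log p\to b\in(0,1/2)$.
- **(A2)** $k\log p=O(\sqrt n)$.

The next two concern the sequence of true parameters at which performance is evaluated. They are not needed for coverage.

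- **(C1)** $s\le(1-c_1)k$ and $\|\beta\|_2\le M-c_1$, for a constant $c_1>0$.
- **(C2)** Either $s\le p^{o(1)}$, or $\min\{|\beta_j|:j\ge2,\ \beta_j\ne0\}\gg\sqrt{s\log p/n}$.

The initial estimator must achieve the usual sparse rate.

- **(B)** $\|\widehat\beta\|_0\le k$, and $\|\widehat\beta-\beta\|_2\le C_1\sqrt{(s+1)\log p/n_0}$ with probability tending to one uniformly over $\Theta(k)$. The constant $C_1$ depends only on $M,c_0,C_0$.

**Proposition 1.** *Under (A1) and (A2), there is an estimator satisfying (B).*

### 3.2 Optimal Length and the Labelling Boundary

**Theorem 1.** *Suppose that (A1), (A2) and (B) hold.*

*(a) For each fixed $\epsilon\in(0,1/4)$, the interval (6) is honest at a level $\alpha_n\to0$. Under $\mathbb P^*_\theta$, its half-length is $O_{\mathbb P}(k\log p/\sqrt n)$ uniformly over $\Theta(k)$.*

*(b) Let $\gamma>0$, and let $\epsilon$ be sufficiently small in terms of $\gamma,b,M,c_0,C_0,c_1$. Then every parameter sequence in $\Theta(k)$ obeying (C1) and (C2) satisfies*
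$$\mathbb P_\theta^*\big(\widehat r\le(1+\gamma)r\big)\to1 .$$

The lower bound is stated for tests. It does not require (C2), and it keeps $\Sigma$ fixed.

**Theorem 2.** *Suppose that (A1) and (C1) hold and that $k\log p=o(n)$. Fix $\gamma\in(0,1)$. There are sets $\mathcal X_n\subset\mathbb R^p$, with $\mathbb P^*_\theta(x_*\in\mathcal X_n)\to1$, that have the following property. Take any sequences $x\in\mathcal X_n$ and $|t|\le(1-\gamma)r$. Let $\phi$ be a test of level $\alpha_n$ for the null hypothesis*
$$\{(\beta',\Sigma)\in\Theta(k):\ x^\top\beta'=x^\top\beta+t\},$$
*and put $\lambda_n=nt^4/(k\log p)^2$.*

*(a) If $\lambda_n\to0$, then $\mathbf E_\theta\phi\le\alpha_n+o(1)$.*

*(b) If $\lambda_n=O(1)$, then $\alpha_n\to0$ implies $\mathbf E_\theta\phi\to0$, and $\limsup\alpha_n<1$ implies $\limsup\mathbf E_\theta\phi<1$.*

**Corollary 1.** *Suppose that (A1), (A2) and (C1) hold. Let ${\rm CI}$ be any interval that is honest at level $\alpha_n$. Fix $\gamma\in(0,1)$, and let $\pi_n$ be the $\mathbb P_\theta^*$-probability that it contains both points $x_*^\top\beta\pm(1-\gamma)r$. If $\alpha_n\to0$, then $\pi_n\to1$. If $k\log p=o(\sqrt n)$, then $\pi_n\ge1-2\alpha_n-o(1)$ for any $\alpha_n$.*

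**Corollary 2.** *Suppose that (A1) and (C1) hold.*

*(a) Suppose also that (A2) holds and that $\|\beta_{-1}\|_2$ is bounded away from zero. Every rule of level $\alpha_n\to0$ has yield at most*
$$\mathbb P^*_\theta(|x_*^\top\beta|>r)+o(1).$$
*Under (B) and (C2), the rule of Section 2.4 has level tending to zero, and it attains this yield up to any prescribed $\gamma>0$ when $\epsilon$ is small enough.*

*(b) If $\sqrt n\ll k\log p\ll n$, every rule of level $\alpha$ has yield at most $\alpha+o(1)$, even when $\Sigma$ is known.*

For example, let $p=n^2$ and $k\sim\sqrt n/\log p$, so that $b=1/4$. Suppose that the true model has a fixed number of nonzero coefficients and standard normal log-odds. Then $I\approx0.207$ and $r\to0.78$ approximately. The best limiting yield at vanishing level is about $44\%$, whatever the covariance.

**Remark 1.** Without (C2), Theorem 1(a) and Corollary 1 still match in order, but we do not determine the constant. Nor do we determine the exact power at a fixed level below the boundary when $k\log p\asymp\sqrt n$.

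### 3.3 Analysis Related to Correlation

The next lemma explains why $\Sigma$ does not affect $\psi(b)$. It bounds the effect of all weak correlations simultaneously over all supports.

**Lemma 1.** *Suppose that (A1), (A2) and (B) hold. With $\mathbb P_\theta^*$-probability tending to one,*
$$|\mathcal K_u|\le p^{a_u}\ \text{ for all }u\in\mathcal U,\qquad D(x_*)\le C\epsilon\sqrt{k\log p},$$
*where $C$ depends only on $c_0$ and $C_0$.*

A direct union bound over supports gives only $D(x_*)\lesssim\sqrt{k\log p}$, which would contribute to the leading term in (5). We gain the factor $\epsilon$ as follows. The coordinates at which weak correlations accumulate are nearly determined by a small random part of the support. They therefore lie, up to few exceptions, in one of a small number of sets, and a new patient has little mass on each of those sets.

## 4 Proof

We first state four auxiliary lemmas, whose proofs are in Appendix A. Lemma 2 replaces the logistic model by a Gaussian shift.

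**Lemma 2.** *Let $U$ be Gaussian and let $V\sim N(0,\Gamma)$ be independent of $U$; either may be degenerate. Let $f,\zeta,\chi$ be affine functions of $U$, and put $\varsigma^2=\delta^\top\Gamma\delta$. Consider two laws of $(U,V,y)$ with this marginal law for $U$.*

- *Under $P$, the pair $(U,V)$ is as above and $y\mid U,V\sim{\rm Bernoulli}(h(f+\zeta+V^\top\delta))$.*
- *Under $G$, $y\mid U\sim{\rm Bernoulli}(h(f))$ and $V\mid U,y\sim N(e\,\Gamma\delta,\Gamma)$, where $e=y-h(f+\chi)$.*

*If $\varsigma\le1$ and $\mathbf E\zeta^2\le1$, then ${\rm SKL}(P,G)\le C(\mathbf E\zeta^2+\varsigma^2\mathbf E\chi^2+\varsigma^4)$.*

**Lemma 3.** *Let $Z$ be Gaussian, with covariance eigenvalues in $[c_0,C_0]$. Suppose that each index belongs to at most $q$ of the sets $K$. Then, for bounded functions $f_K$,*
$${\rm Var}\sum_Kf_K(Z_K)\le q\,\frac{C_0}{c_0}\sum_K{\rm Var}\,f_K(Z_K).$$

For the upper bound, assume (A1), (A2) and (B). The matrix $\Gamma^{-1}$ is a principal submatrix of $\Sigma^{-1}$, so the eigenvalues of $\Gamma$ lie in $[c_0,C_0]$. Given the first batch, $(n_0-|\widehat S|)\widehat\Gamma$ is Wishart with scale $\Gamma$. Hence the event
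$$\mathcal A=\Big\{\|\widehat\beta-\beta\|_2\le C_1\sqrt{(s+1)\log p/n_0},\ \ \|\widehat\Gamma-\Gamma\|_{\max}\le C\sqrt{\log p/n_0}\Big\}$$
has probability tending to one, uniformly over $\Theta(k)$. On $\mathcal A$, Condition (A2) gives
$$\max_{|S|\le k}\|(\widehat\Gamma-\Gamma)_{SS}\|\le Ck\sqrt{\log p/n_0}=o(1).\tag{7}$$
Since $\sum_l\Gamma_{jl}^2\le C_0^2$, the graph has degree at most $\Delta=1+4C_0^2/\eta^2$ for large $n$. Each vertex therefore belongs to at most $C_\epsilon$ clusters.

In Lemma 4 and Sections 4.1 and 4.2, we condition on the first two batches and work on $\mathcal A$. All estimates are uniform over that event.

**Lemma 4.** *Let $Z\sim N(\Gamma\vartheta,\Gamma)$. The following hold uniformly in $x_*$ and $\vartheta$.*

*(a) If at least $k/\log p$ clusters in $\mathcal K_u$ satisfy $|\Gamma\vartheta|_K>(m_u+\epsilon)L$, then stratum $u$ passes with probability $o(1)$.*

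*(b) If $|\mathcal K_u|\le p^{a_u}$ and $\|\vartheta\|_2^2\le p^{o(1)}$, then stratum $u$ passes with probability $1-o(1)$.*

The last lemma is a form of the lower bound of Ingster (1997).

**Lemma 5.** *Assume (A1), and fix $a>2b$ and $0\le\mu<m(a)$. Take at most $k$ disjoint blocks of indices, each of size $\ell\ge p^{a-b+o(1)}$, and numbers $\nu_j$ with $|\nu_j|\le\mu L$. Independently in each block, choose one index $j$ uniformly and add $\nu_j$ to that coordinate of a standard Gaussian vector. The total variation distance between the resulting mixture and the standard Gaussian law tends to zero, uniformly in $(\nu_j)$.*

### 4.1 Proof of Theorem 1

**Reduction to a Gaussian shift.** Put $\delta=\beta_N$. Every index with $|\widehat\beta_j|>\rho$ lies in $\widehat S$ and has $\beta_j\ne0$. Therefore
$$\|\delta\|_0\le\widehat k,\qquad\|\delta\|_2\le\rho .$$

For an observation in the third batch, let $U=X_{\widehat S}$ and $V=X_N-\mathbf E[X_N\mid U]$. Then $X^\top\beta=f+V^\top\delta$, where $f=\mathbf E[X^\top\beta\mid U]$. The function
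$$\chi=X^\top\widehat\beta-f=\mathbf E[X^\top(\widehat\beta-\beta)\mid U]$$
satisfies $\mathbf E\chi^2\le C\rho^2$.

Apply Lemma 2 with $\zeta=0$, and write $P$ and $G$ for the resulting laws of the whole third batch. By (A2), ${\rm KL}(P\|G)\le Cn\rho^4=O(1)$. Every event $E$ satisfies
$$P(E)\le\frac{{\rm KL}(P\|G)+\log2}{\log(1/G(E))}.$$
It is thus enough to show that each undesirable event has $G$-probability $o(1)$.

The vector $w$ is orthogonal to the columns $X_{\cdot\widehat S}$, and $e^\top w=\|w\|_2^2$. Under $G$, conditionally on $(U_i,y_i)_i$, we therefore have exactly
$$Z\sim N(\Gamma\vartheta,\Gamma),\qquad \vartheta=\|w\|_2\,\delta,\qquad\|\vartheta\|_2\le\sqrt n\rho\le C_\epsilon\sqrt{k\log p}.\tag{8}$$

**Proof of (a).** Fix any $x=x_*$. The vector $\widehat\beta-\beta$ is $2k$-sparse, so the second radius in (6) always covers on $\mathcal A$. This radius also gives the stated order of length, because $\|x_*\|_\infty=O_{\mathbb P}(L)$ under $\mathbb P_\theta^*$.

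For the first radius, condition on $(U_i,y_i)_i$ with $w\ne0$. Call $K\in\mathcal K_u$ *exceptional* if $|\Gamma\vartheta|_K>(m_u+\epsilon)L$. If some stratum has at least $k/\log p$ exceptional clusters, Lemma 4(a) gives $\widehat r_1=\infty$ with probability $1-o(1)$. Suppose now that no stratum has that many.

Let $S={\rm supp}(\delta)$ and $z=z(S)$. Then
$$x_N^\top\vartheta=z^\top(\Gamma\vartheta)_S+z^\top(\widehat\Gamma-\Gamma)_{SS}\vartheta_S+(x_S-\widehat\Gamma_{SS}z)^\top\vartheta_S .\tag{9}$$
The third term has absolute value at most $D(x)\|\vartheta\|_2$. For the second, note that $\|z_K\|_2\le CL$ on every ordinary cluster, so that $\|z\|_2\le C\sqrt kL$. By (7) and (8), the second term is $o(k\log p)$.

The first term has absolute value at most
$$\sum_{K\in\mathcal K(S)}|x|_K\,|\Gamma\vartheta|_K .$$
There are at most $\widehat k$ summands, and each one that is not exceptional is at most $\psi_\epsilon\log p$. The clusters in $\mathcal K(S)$ are disjoint. By Cauchy–Schwarz, the exceptional ones contribute at most
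$$L\,\big(|\mathcal U|k/\log p\big)^{1/2}\,C\|\vartheta\|_2=o(k\log p).$$

Dividing (9) by $\|w\|_2$, we obtain for large $n$
$$|x_N^\top\delta|\le\frac{(\psi_\epsilon\widehat k+\epsilon k)\log p}{\|w\|_2}+D(x)\rho .$$
Finally,
$$x^\top(\beta-\widehat\beta)=x_{\widehat S}^\top(\beta-\widehat\beta)_{\widehat S}+x_N^\top\delta,$$
and the first summand is at most $\|x_{\widehat S}\|_2\rho$ in absolute value. Thus $\widehat r_1$ covers. None of the error bounds depends on $x$ or $\theta$, which proves (a).

**Proof of (b).** In the first case of (C2), $n\|\delta\|_2^2\le C_\epsilon(s+1)\log p=p^{o(1)}$. In the second case, every nonzero slope exceeds $\|\widehat\beta-\beta\|_2$ in absolute value, so $\delta=0$. In either case, Lemmas 1 and 4(b) show that all strata pass with probability tending to one.

Next, $\widehat k\le k-s+\epsilon k$ for large $n$. This is trivial if $s\le\epsilon k$. If $s>\epsilon k$, the second case of (C2) applies. Every nonzero slope then exceeds $2\rho$ in absolute value, so $\widehat k\le k-s+1$.

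Under $G$, write $e=e^0+e^1$ with $e_i^0=y_i-h(f(U_i))$. Then
$$\mathbf E(e_i^0)^2=I+O(\rho),\qquad \mathbf E\|\mathsf Pe^0\|_2^2\le k+1,\qquad \mathbf E\|e^1\|_2^2\le Cn\rho^2=o(n).$$
Hence $\|w\|_2^2=n_1(I+o_{\mathbb P}(1))$. Here $c\le I\le1/4$, because $\|\beta\|_2\le M$.

Lastly, $\|x_{*,\widehat S}\|_2=O_{\mathbb P}(\sqrt k)$, and Lemma 1 gives $D(x_*)\rho\le C\sqrt\epsilon\,k\log p/\sqrt n$. With probability tending to one, therefore,
$$\widehat r\le\frac{\big[\psi_\epsilon(k-s+\epsilon k)+\epsilon k\big]\log p}{\sqrt{(1-3\epsilon)nI}}+C\sqrt\epsilon\,\frac{k\log p}{\sqrt n}.$$
Since $k-s\ge c_1k$ and $\psi_\epsilon\to\psi(b)>0$, this is at most $(1+\gamma)r$ when $\epsilon$ is small enough. ∎

### 4.2 Proof of Lemma 1

Write $x=x_{*,N}$. This is a centred Gaussian vector with covariance at most $C_0{\rm Id}$. For each fixed set $J$, we have $\mathbf E\exp(\|x_J\|_2^2/(4C_0))\le e^{|J|}$. Hence
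$$\mathbb P\big(\|x_J\|_2^2\ge4C_0(t+|J|)\big)\le e^{-t}.\tag{10}$$

**Step 1: sizes of the strata.** Write $x=x'+x''$, where $x''=\mathbf E[x\mid x_{*,\widehat S}]$ and $x'\sim N(0,\Gamma)$. The covariance of $x''$ has rank at most $k$, so $\mathbf E\|x''\|_2^2\le C_0k$. The expected number of clusters with $|x''|_K>(\log p)^{1/4}$ is therefore at most $C_\epsilon k/\sqrt{\log p}$.

Any other cluster with $|x|_K\ge uL$ has $|x'|_K\ge uL-(\log p)^{1/4}$. By (7), the expected number of these is at most $p^{1-u^2+o(1)}$. Markov's inequality now gives $|\mathcal K_u|\le p^{a_u}$ for all $u\in\mathcal U$, with probability tending to one. Taking $u=1$ shows likewise that only $o(k)$ clusters are not ordinary.

**Step 2: the omitted components.** There are at most $p\Delta^{2j}$ connected sets of size $j$, as one sees by walking around a spanning tree. Apply (10) with $t=2\log p+j\log(2\Delta^2)$ and sum over $j$. With probability at least $1-1/p$,
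$$\|x_K\|_2^2\le C\log p+C_\epsilon|K|\qquad\text{for every connected set }K.$$
If $|S|\le k$, then $S\setminus S^\circ$ consists of at most $k/g$ components of size greater than $g$, together with $o(k)$ other components. For large $n$ it follows that
$$\|x_{S\setminus S^\circ}\|_2^2\le C\epsilon^2k\log p\qquad\text{for all }|S|\le k.\tag{11}$$

Let $W$ be $\widehat\Gamma_{SS}$ with the diagonal blocks of all components of $S$ replaced by zero. Then $\|W\|_{\max}\le\eta$, and $\|W\|\le2C_0$ by (7). With $z=z(S)$, and with $x_{S\setminus S^\circ}$ extended by zeros,
$$x_S-\widehat\Gamma_{SS}z=x_{S\setminus S^\circ}-Wz .$$
It remains to bound $|z^\top Wv|$ for every $S$ and every unit vector $v\in\mathbb R^S$.

**Step 3: a small family of sets.** Let $\mathcal V$ consist of the vectors in $\mathbb R^N$ that have at most $3\kappa k$ nonzero entries and norm at most $1/\kappa$. It has a Euclidean $(1/k)$-net $\mathcal V_0\subset\mathcal V$ of cardinality at most
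$$(3pk/\kappa)^{3\kappa k}\le p^{6\kappa k}.$$
For $v_0\in\mathcal V_0$, define
$$J(v_0)=\big\{j\in N:\ |(\Gamma v_0)_j|>\epsilon^4/(2\sqrt k)\big\},$$
and let $J^+(v_0)$ be its neighbourhood of radius $g$ in the graph. Since $\|\Gamma v_0\|_2\le C_0/\kappa$ and the degrees are bounded, $|J^+(v_0)|\le C_\epsilon k$.

These sets do not depend on $x$. Apply (10) with $t=7\kappa k\log p$. With probability tending to one,
$$\|x_{J^+(v_0)}\|_2^2\le C\epsilon^2k\log p\qquad\text{for all }v_0\in\mathcal V_0.\tag{12}$$

**Step 4: locating the large entries of $Wv$.** Fix $x$, $S$ and $v$, and let
$$B=\{j\in S^\circ:\ |(Wv)_j|>\epsilon/\sqrt k\}.$$
We claim that some $v_0\in\mathcal V_0$ satisfies
$$|B\setminus J(v_0)|\le11\epsilon^2k.\tag{13}$$

Construct a random vector $v'$ as follows. Keep the entries with $v_l^2>1/(\kappa k)$, of which there are at most $\kappa k$. Independently replace each other entry by $v_l/\kappa$ with probability $\kappa$, and by zero otherwise. Then $\mathbf Ev'=v$, and $v'\in\mathcal V$ with probability $1-o(1)$.

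For $j\in B$, put $Y_j=\sqrt k(Wv')_j$. We have $|\mathbf EY_j|>\epsilon$. Moreover, $Y_j-\mathbf EY_j$ is a sum of independent centred terms, each bounded by $\eta\kappa^{-3/2}=\epsilon^4$. Let $\sigma$ be the standard deviation of $Y_j$.

- If $\sigma\le\epsilon^2$, Chebyshev's inequality gives $\mathbb P(|Y_j|\le\epsilon^4)\le4\epsilon^2$.
- If $\sigma>\epsilon^2$, the Berry–Esseen inequality gives $\mathbb P(|Y_j|\le\epsilon^4)\le\epsilon^4/\sigma+2\epsilon^4/\sigma\le3\epsilon^2$.

By Markov's inequality, there is a realization $v'\in\mathcal V$ for which at most $8\epsilon^2k$ indices of $B$ have $|Y_j|\le\epsilon^4$. At most $3g\kappa k=3\epsilon^2k$ further indices lie in a component of $S$ that meets ${\rm supp}(v')$. Every remaining $j\in B$ satisfies
$$|(\widehat\Gamma v')_j|=|(Wv')_j|>\epsilon^4/\sqrt k .$$

Let $v_0\in\mathcal V_0$ be within $1/k$ of $v'$. By (A2),
$$\|\widehat\Gamma v'-\Gamma v_0\|_\infty\le C_\epsilon\sqrt{k\log p/n}+C_0/k=o(k^{-1/2}).$$
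All the remaining indices therefore belong to $J(v_0)$, which proves (13).

**Step 5: conclusion.** Write $J=J(v_0)$. Splitting the sum $z^\top Wv$ according to $B$ and $J$ gives
$$|z^\top Wv|\le\epsilon\|z\|_2+2C_0\big(\|z_{B\setminus J}\|_2+\|z_{B\cap J}\|_2\big).$$
We have $\|z\|_2\le C\sqrt kL$ and $\|z\|_\infty\le CL$. By (13), $\|z_{B\setminus J}\|_2\le C\epsilon\sqrt kL$.

Any cluster that meets $J$ is contained in $J^+(v_0)$. Hence $\|z_{B\cap J}\|_2\le C\|x_{J^+(v_0)}\|_2$, which is at most $C\epsilon\sqrt kL$ by (12). Together with (11), this gives $D(x_*)\le C\epsilon\sqrt{k\log p}$. ∎

### 4.3 Proof of Theorem 2

We use the following theorem of Bourgain and Tzafriri (1987). For each $\gamma'>0$ there is $c(\gamma')>0$ such that every $\ell\times\ell$ matrix $R$ with zero diagonal has a principal submatrix of order at least $c(\gamma')\ell$ and norm at most $\gamma'\|R\|$.

Let $a\in(2b,1)$ be the maximizer in (2). Put $u=\sqrt{1-a}$, $k'=k-s$ and $\sigma_j^2=\Sigma_{jj}$.

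**Step 1: candidate coordinates.** Let
$$A_0(x)=\{j\ge2:\ x_j\ge u\sigma_jL\}.$$
For a new patient, $|A_0|$ has mean $p^{a+o(1)}$. By Lemma 3, its variance is at most a constant times its mean. Let $\mathcal X_n$ be the set on which $|A_0|$ is at least half its mean. Then $\mathbb P_\theta^*(x_*\in\mathcal X_n)\to1$. Fix $x\in\mathcal X_n$.

Let $U$ be $X_{-1}^\top\beta_{-1}$ divided by its standard deviation, with $U=0$ if $\beta_{-1}=0$. Put
$$q=\mathbf E[X_{-1}U],\qquad V=X_{-1}-qU .$$
Then $V$ is independent of $U$, and its covariance is $\Gamma=\Sigma-qq^\top\preceq\Sigma$.

Since $\|q\|_2^2\le C_0$, at least half of the indices in $A_0$ satisfy $q_j^2\le2C_0/|A_0|$. Apply the Bourgain–Tzafriri theorem to the off-diagonal part of their correlation matrix. We obtain $A\subset A_0$ with
$$|A|\ge p^{a+o(1)},\qquad\max_{j\in A}q_j^2\le p^{-a+o(1)},\qquad\Gamma_{AA}\preceq(1+\gamma)D_0,\tag{14}$$
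where $D_0={\rm diag}(\sigma_j^2)_{j\in A}$.

**Step 2: the prior.** Form $k'$ disjoint blocks in $A$, each of size $\lfloor|A|/k'\rfloor$. Independently in each block, choose one index $j$ uniformly and set $\delta_j=t/(k'x_j)$. Set all other entries of $\delta$ to zero, and call its law $\Pi$. Every draw satisfies
$$x^\top\delta=t,\qquad\|\delta\|_0\le k',\qquad\|\delta\|_2^2\le\frac{Ct^2}{k\log p}=o(1),\qquad\|\delta\|_1\le\frac{CkL}{\sqrt n}.$$
By (C1), $(\beta+\delta,\Sigma)$ belongs to the null hypothesis for large $n$.

Apply Lemma 2 with $f=X^\top\beta$, $\zeta=(q^\top\delta)U$ and $\chi=0$. Let $G_\delta$ be the resulting law of $n$ observations. By (14),
$$n\,\mathbf E\zeta^2\le p^{2b-a+o(1)}\to0 .$$
Define the mixtures $\bar P=\int\mathbb P_{(\beta+\delta,\Sigma)}\,d\Pi$ and $\bar G=\int G_\delta\,d\Pi$. Joint convexity of the divergence gives
$${\rm SKL}(\bar P,\bar G)\le C\lambda_n+o(1).\tag{15}$$

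**Step 3: $\bar G$ is indistinguishable from the truth.** We have $G_0=\mathbb P_\theta$, and the variables $(U_i,y_i)_i$ have the same law under every $G_\delta$. Condition on them, and let $e_i=y_i-h(X_{i\cdot}^\top\beta)$. With probability tending to one, $\|e\|_2^2\le(1+\gamma)nI$.

A sufficient statistic for $\delta$ is
$$\|e\|_2^{-1}\sum_ie_iV_{i,A}\sim N(\|e\|_2\Gamma_{AA}\delta_A,\ \Gamma_{AA}).$$
It can be simulated, without knowing $\delta$, from
$$Y\sim N\big(\sqrt{1+\gamma}\,\|e\|_2D_0^{1/2}\delta_A,\ {\rm Id}\big).$$
To do so, multiply $Y$ by $\Gamma_{AA}D_0^{-1/2}/\sqrt{1+\gamma}$. The result has the required mean. By (14), its covariance is at most $\Gamma_{AA}$, so independent Gaussian noise supplies the rest.

Since $\psi(b)\log p=u\,m(a)L^2$, each nonzero mean of $Y$ has absolute value at most
$$(1+\gamma)\sqrt{nI}\,\frac{(1-\gamma)r}{k'uL}=(1-\gamma^2)\,m(a)L .$$
Lemma 5 therefore gives ${\rm TV}(\bar G,\mathbb P_\theta)\to0$.

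**Step 4: conclusion.** Put $\pi=\mathbf E_{\bar G}\phi=\mathbf E_\theta\phi+o(1)$ and $\pi'=\mathbf E_{\bar P}\phi\le\alpha_n$. By (15) and data processing,
$$(\pi-\pi')\log\frac{\pi(1-\pi')}{\pi'(1-\pi)}\le C\lambda_n+o(1).$$
The left side is at least $4(\pi-\pi')^2$, which gives (a). It diverges if $\pi'\to0$ while $\pi$ stays away from $0$. It also diverges if $\pi\to1$ while $\pi'$ stays away from $1$. Applying these facts along subsequences gives (b). ∎

### 4.4 Proofs of the Corollaries

Theorem 2 holds for all sequences $(x,t)$, so its conclusions are uniform and may be integrated over $x_*$. Also, $|t|\le r$ implies $\lambda_n\le C(k\log p)^2/n$.

For Corollary 1, take $t=\pm(1-\gamma)r$ and apply Theorem 2 to the test that rejects when $x^\top\beta+t\notin{\rm CI}(x)$.

For Corollary 2, take $t=-x^\top\beta$. The event that a rule returns the label matching the sign of $x^\top\beta$ is a test of $x^\top\beta'=0$, with the same level as the rule.

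In part (a), Theorem 2(b) shows that patients with $|x_*^\top\beta|\le(1-\gamma)r$ contribute $o(1)$ to the yield. Conversely, $x_*^\top(\widehat\beta-\beta)=O_{\mathbb P}(\rho)=o_{\mathbb P}(1)$. By Theorem 1, the rule of Section 2.4 therefore labels correctly those patients with $|x_*^\top\beta|>(1+\gamma)r+\gamma$, outside an event of vanishing probability. The density of $x_*^\top\beta$ is bounded and $r=O(1)$. Letting $\gamma\downarrow0$ proves (a).

In part (b), $r\to\infty$ and $\lambda_n\to0$ for bounded $t$. Since $x_*^\top\beta=O_{\mathbb P}(1)$, the claim follows from Theorem 2(a). ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39.

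Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *J. R. Stat. Soc. B* 83.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

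Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *J. Mach. Learn. Res.* 22. arXiv:2012.07133.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* 15.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. *Ann. Statist.* 43.

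Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* 41.

Saxton, D. and Thomason, A. (2015). Hypergraph containers. *Invent. Math.* 201.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 1

We follow the argument of Barron and Cover (1991). Let $\ell$ be the negative log-likelihood of the first batch. Define $\widehat\beta$ to minimize
$$\ell(\beta')+10\|\beta'\|_0\log p$$
over $\beta'\in(n^{-2}\mathbb Z)^p$ with $\|\beta'\|_0\le k$ and $\|\beta'\|_2\le M$. For large $n$, at most $p^{4j}$ of these vectors have exactly $j$ nonzero entries.

Round $\beta$ towards zero to obtain a grid point $\beta^\circ$. The logistic loss is $1$-Lipschitz, so $\mathbf E|\ell(\beta^\circ)-\ell(\beta)|\le C\sqrt k/n\to0$.

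For $\|\beta'\|_2\le M$, we have
$$\mathbf E\big[h(X^\top\beta')-h(X^\top\beta)\big]^2\ge c\|\beta'-\beta\|_2^2 .$$
To see this, restrict to the event that both linear predictors lie in $[-T,T]$. By Cauchy–Schwarz and the Gaussian fourth-moment bound, a sufficiently large constant $T$ retains half of $\mathbf E[X^\top(\beta'-\beta)]^2$. On $[-T,T]$, the derivative $h'$ is bounded below.

The Hellinger affinity of the first batch consequently satisfies $\mathbf E\,e^{(\ell(\beta)-\ell(\beta'))/2}\le e^{-cn_0\|\beta'-\beta\|_2^2}$. By Markov's inequality,
$$\mathbb P\big(\widehat\beta=\beta',\ \ell(\beta^\circ)\le\ell(\beta)+1\big)\le e^{1/2}\,p^{5s-5\|\beta'\|_0}\,e^{-cn_0\|\beta'-\beta\|_2^2}.$$
Summing over the grid points with $cn_0\|\beta'-\beta\|_2^2\ge5(s+1)\log p$ gives $O(p^{-5})$. ∎

### A.2 Proof of Lemma 2

Let $P_0$ be the law $P$ with $\zeta=0$ and $\delta=0$, and put $\omega=V^\top\delta$. Since $0\le h'\le1/4$,
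$$\log\frac{dP}{dP_0}=(y-h(f))(\zeta+\omega)-R,\qquad 0\le R\le\frac{(\zeta+\omega)^2}8 .$$
Also, $\log(dG/dP_0)=e\omega-e^2\varsigma^2/2$. The difference $\Lambda=\log(dP/dG)$ therefore satisfies
$$|\Lambda|\le|\zeta|+|\chi\omega|+\zeta^2+\omega^2+\varsigma^2 .$$

Given $U$, the variable $\omega$ is $N(0,\varsigma^2)$ under $P$. Under $G$, it is such a variable plus a shift of size at most $\varsigma^2$. Moreover, $\mathbf E\zeta^4\le3(\mathbf E\zeta^2)^2$. Under either law, therefore,
$$\mathbf E\Lambda^2\le C(\mathbf E\zeta^2+\varsigma^2\mathbf E\chi^2+\varsigma^4).$$
For positive numbers, $(v-v')\log(v/v')\le(v+v')\log^2(v/v')$. Hence ${\rm SKL}(P,G)\le\mathbf E_P\Lambda^2+\mathbf E_G\Lambda^2$. ∎

### A.3 Proof of Lemma 3

This is a standard Hermite expansion argument. Write $Z=\mathbf EZ+\Gamma^{1/2}\xi$, where $\xi$ is standard Gaussian and $\Gamma$ is the covariance of $Z$. Let $P_K$ be the projection onto the span of the columns of $\Gamma^{1/2}$ indexed by $K$. Since $\Gamma_{KK}^{-1}\preceq c_0^{-1}{\rm Id}$, we have
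$$\sum_KP_K\preceq\lambda\,{\rm Id},\qquad\lambda=qC_0/c_0 .$$

For $j\ge1$, the degree-$j$ Hermite component of $f_K(Z_K)$ is represented by a tensor $T_K$ in the range of $P_K^{\otimes j}$. Also,
$$\sum_KP_K^{\otimes j}\preceq\sum_KP_K\otimes{\rm Id}\preceq\lambda\,{\rm Id}.$$
With $T=\sum_KT_K$, Cauchy–Schwarz gives
$$\|T\|^2=\sum_K\langle P_K^{\otimes j}T,T_K\rangle\le\sqrt\lambda\,\|T\|\Big(\sum_K\|T_K\|^2\Big)^{1/2}.$$
Thus $\|T\|^2\le\lambda\sum_K\|T_K\|^2$. Summing over the degrees proves the lemma. ∎

### A.4 Proof of Lemma 4

We drop the subscript $u$. We may assume that $|\mathcal K|\le p^a$, since the stratum fails otherwise.

The vector $\widehat\Gamma_{KK}^{-1/2}Z_K$ is Gaussian. Its mean has norm $\mu_K=|\Gamma\vartheta|_K$, and its covariance is ${\rm Id}+O(\sqrt{\log p/n})$. Let $\pi_K=\mathbb P(|Z|_K>\tau L)$, and let $\pi_K^0$ be its value at $\vartheta=0$. The chi-square tail gives
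$$\pi_K^0=\bar F_{|K|}(\tau L)\big[1+O((\log p)^{3/2}/\sqrt n)\big]=p^{-\tau^2+o(1)}.$$
By (3) and the bound $\sqrt n\ge p^{b+o(1)}$,
$$\sum_K\pi_K^0\le p^{2d+o(1)},\qquad\sum_K\big|\pi_K^0-\bar F_{|K|}(\tau L)\big|\le p^{2d-b+o(1)}\le p^d .$$

The inequality of Anderson (1955) states that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Hence $\pi_K\ge\pi_K^0$. Put $\mathcal E=\sum_K(\pi_K-\pi_K^0)$. The sum in (4) has mean within $p^d$ of $\mathcal E$. By Lemma 3, its variance is at most $p^{2d+o(1)}+C_\epsilon\mathcal E$.

(a) If $\mu_K>(m+\epsilon)L$, projecting onto the direction of the mean gives
$$\pi_K\ge p^{-(\tau-m-\epsilon)_+^2+o(1)}\gg\pi_K^0 .$$
Thus $\mathcal E\ge p^{d'+o(1)}$, which is much larger than the threshold in (4). By Chebyshev's inequality, the stratum passes with probability at most
$$C_\epsilon\big(p^{2d+o(1)}+\mathcal E\big)/\mathcal E^2=o(1).$$

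(b) The event $\{|Z|_K>\tau L\}$ is symmetric. Let $v=(\Gamma\vartheta)_K$ and $\Gamma_K=\Gamma_{KK}$. Averaging the likelihood ratios of the shifts $v$ and $-v$ gives
$$\pi_K-\pi_K^0\le e^{-v^\top\Gamma_K^{-1}v/2}\,\mathbf E_0\big[\cosh(v^\top\Gamma_K^{-1}Z_K)-1\big]=1-e^{-v^\top\Gamma_K^{-1}v/2}\le C\|v\|_2^2 .$$
Hence $\mathcal E\le C_\epsilon\|\vartheta\|_2^2\le p^{o(1)}$. The mean and standard deviation of the sum in (4) are then at most $p^{d+o(1)}$. Since $d'>d$, Chebyshev's inequality completes the proof. ∎

### A.5 Proof of Lemma 5

Multiplying a coordinate by a number in $[-1,1]$ and adding independent noise shrinks its mean and preserves its unit variance. We may therefore assume that every $\nu_j$ equals $\mu L$, and we may increase $\mu$ provided that it stays below $m(a)$.

The likelihood ratio of one block is
$$\mathcal L=\ell^{-1}\sum_{j\le\ell}\exp(\mu LY_j-\mu^2L^2/2).$$
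Squared Hellinger distance is subadditive over independent blocks, so it suffices to prove that $k\,\mathbf E(\sqrt{\mathcal L}-1)^2\to0$.

If $a\le4b$, this quantity is at most
$$k\,{\rm Var}\,\mathcal L\le p^{2b-a+2\mu^2+o(1)}\to0 .$$

If $a>4b$, take $\sqrt a/2<\mu<\sqrt a-\sqrt b$. Write $\mathcal L=\mathcal L_1+\mathcal L_2$, where $\mathcal L_1$ retains the summands with $Y_j\le\sqrt aL$. Gaussian tail bounds give
$$k\,\mathbf E\mathcal L_2\le p^{b-(\sqrt a-\mu)^2+o(1)}\to0,$$
$$k\,{\rm Var}\,\mathcal L_1\le\frac k\ell\,p^{2\mu^2-(2\mu-\sqrt a)^2}\le p^{2b-2(\sqrt a-\mu)^2+o(1)}\to0 .$$
The result follows from
$$\mathbf E(\sqrt{\mathcal L}-1)^2\le2\,\mathbf E\mathcal L_2+2\,{\rm Var}\,\mathcal L_1+2(\mathbf E\mathcal L_2)^2 .\qquad∎$$

### A.6 Evaluation of the Constant

The function $m$ is concave and continuously differentiable on $(2b,\infty)$. Hence $\sqrt{1-a}\,m(a)$ is strictly log-concave on $(2b,1)$. It vanishes at both endpoints, so its stationary point is its maximizer.

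On the first branch, the stationary point is $a=1/2+b$. It lies in that branch exactly when $b\ge1/6$, and it gives $\psi(b)=(1-2b)/\sqrt2$.

On the second branch, put $v=\sqrt a$. The stationary equation is $1-v^2=v(v-\sqrt b)$, with solution $v=(\sqrt b+\sqrt{b+8})/4$. This lies in the second branch exactly when $b\le1/6$. It gives $\psi(b)=2v^{1/2}(v-\sqrt b)^{3/2}$, which is the second expression in (1). ∎
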